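# SPLITTING A CLASS OF LANGUAGES BETWEEN POSITIVE AND NEGATIVE DATA

Claude

*Autonomous unpublished manuscript*

### Abstract

An indexed family of recursive languages may be inferable neither from positive data nor from negative data, and yet be a finite union of classes each inferable from one of them. We study such unions. Suppose that $m$ classes inferable from positive data cover the family, and that $n$ classes inferable from negative data also cover it. We show that it is then covered by $m+n-1$ classes, each inferable from positive data alone and from negative data alone. The bound is sharp, and it holds for effective machines as well as for arbitrary learners. Coverings which mix the kinds of data are characterized by a game. When arbitrary learners are allowed, it is $\Sigma^1_1$-complete to decide whether a family is the union of one class inferable from positive data and one inferable from negative data. Some family of regular languages is such a union, although no two hyperarithmetical learners witness the fact.

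## 1. Preliminaries

We use the setting of Angluin [1] and Shinohara [11].

Let $\Sigma$ be a finite alphabet and $\mathbb N=\{0,1,\dots\}$. Throughout, $\mathcal L=L_1,L_2,\dots$ is an *indexed family*, that is, the relation $x\in L_i$ is recursive in $x$ and $i$. We assume that neither $\emptyset$ nor $\Sigma^*$ belongs to $\mathcal L$. A *positive presentation* of $L$ is an infinite sequence with range $L$, and a *negative presentation* is one with range $\Sigma^*-L$. The jump of an oracle $X$ is written $X'$. For recursion theory we refer to [10].

**DEFINITION 1.** A subclass $\mathcal A\subseteq\mathcal L$ is *$X$-inferable from positive (negative) data* if some inference machine with oracle $X$, given any positive (negative) presentation of any $L\in\mathcal A$, converges to an index of $L$ in $\mathcal L$. The subclass need not itself be an indexed family. We omit $X$ when it is empty.

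The following two results are our starting point.

**THEOREM 1.** [1] *$\mathcal L$ is inferable from positive data if and only if one can enumerate, uniformly in $i$, a finite set $T_i\subseteq L_i$ such that no $j$ satisfies $T_i\subseteq L_j\subsetneq L_i$.*

A family has *finite thickness* (Condition 2 of [11]) if each string lies in only finitely many of its languages.

**THEOREM 2.** [1, 11] *An indexed family of finite thickness is inferable from positive data and is also inferable from negative data.*

Shinohara [11] also showed that the nonempty finite languages are inferable from positive but not from negative data. Thus the two kinds of data have different strengths. We ask how a family can be shared out between them.

**DEFINITION 2.** An *$X$-splitting of type $(a,b,c)$* is a representation of $\mathcal L$ as a union of $a+b+c$ subclasses, possibly empty, of which

1) $a$ are $X$-inferable from positive data,
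2) $b$ are $X$-inferable from negative data, and
3) $c$ are $X$-inferable from positive data and also $X$-inferable from negative data.

An *effective splitting* is a $\emptyset$-splitting. A *splitting*, without qualification, is an $X$-splitting for some $X$; this amounts to allowing arbitrary functions as learners. A type is *pure* if exactly one of $a,b,c$ is nonzero, and *mixed* if at least two are.

A class of the third kind has two machines, each receiving one kind of data. A single machine receiving both kinds could infer the whole of $\mathcal L$ [6].

Splittings of type $(a,0,0)$ correspond to team inference, introduced for functions by Smith [12] and studied for languages in [7, 13]. The closest earlier result is due to Charikar, Pabbaraju and Tewari [3]. They characterize splittings of type $(k,0,0)$, for arbitrary learners, by a $k$-fold nesting of the finite sets in Theorem 1. Jain and Stephan [8] study a different combination of positive and negative data, in which one machine switches between them. We know of no earlier study of mixed types, or of the relation among the three pure types.

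## 2. Splittings and Colorings

We first remove the machines from the problem. Write $L=_rL'$ if $L$ and $L'$ contain the same strings of length less than $r$. These relations define the usual topology on languages; for other uses of topology in inductive inference, see [4, 9].

Given a type $(a,b,c)$, fix $a$ *positive*, $b$ *negative* and $c$ *two-sided* colors. We say that $L'$ *threatens* $L$ in a positive color if $L'\subsetneq L$, in a negative color if $L'\supsetneq L$, and in a two-sided color if either inclusion holds.

**DEFINITION 3.** A *coloring* of $\mathcal L$ assigns to each $L\in\mathcal L$ a color $\gamma(L)$ and a *radius* $r(L)\in\mathbb N$ so that, for all $L,L'\in\mathcal L$,

$$L'=_{r(L)}L\ \text{ and }\ L'\text{ threatens }L\text{ in the color }\gamma(L)\quad\Longrightarrow\quad\gamma(L')\ne\gamma(L).\tag{$*$}$$

It is *$Y$-recursive* if $\gamma(L_i)$ and $r(L_i)$ are $Y$-recursive functions of $i$. When $L'=_{r(L)}L$, we say that $L'$ is *within the radius* of $L$.

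Enlarging the radii preserves $(*)$. Note also that the oracle $\emptyset'$ decides inclusion and equality between members of $\mathcal L$, and so finds the least index of each member.

The next lemma extends Theorem 1. Its proof uses the locking sequences of Blum and Blum [2] and the familiar device of taking the first such sequence (cf. [5]).

**LEMMA 3.** *$\mathcal L$ has an $X$-splitting of a given type if and only if it has an $X'$-recursive coloring of that type.*

**PROOF.** Let an $X'$-recursive coloring be given. By the limit lemma, $\gamma(L_i)$ and $r(L_i)$ have $X$-recursive approximations $\gamma_t(i)$ and $r_t(i)$. Let $\kappa$ be a positive or two-sided color. Having read $t$ strings, which form a set $S$, the machine for $\kappa$ outputs the least $i\le t$, if any, such that

1) $\gamma_t(i)=\kappa$,
2) $S\subseteq L_i$, and
3) $S$ contains every string of $L_i$ shorter than $r_t(i)$.

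Suppose that a language $L$ of color $\kappa$ is presented. For each $i$ the outcome of this test is eventually constant. The test succeeds in the limit exactly when $\gamma(L_i)=\kappa$, $L\subseteq L_i$ and $L=_{r(L_i)}L_i$. By $(*)$ this means $L_i=L$. Hence the machine converges to the least index of $L$. For a negative or two-sided color, the same construction applied to complements gives a machine for negative data.

Conversely, let $M$ be one of the machines for positive data in an $X$-splitting. For a finite sequence $\sigma$, let $M(\sigma)$ be its last output within $|\sigma|$ steps on input $\sigma$, or $0$ if there is none. A sequence $\sigma$ over $L$ is *stable for $L$* if $M(\sigma\tau)=M(\sigma)$ for every finite sequence $\tau$ over $L$. The oracle $X'$ decides stability. Fix an effective listing of all finite sequences, and let $s(L)$ be the first one which is stable for $L$. Put

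$$\mathcal A_M=\{L\in\mathcal L\mid s(L)\text{ exists and }M(s(L))\text{ is an index of }L\}.$$

Membership in $\mathcal A_M$ is semidecidable in $X'$.

Every $L\in\mathcal L$ inferred by $M$ belongs to $\mathcal A_M$. Indeed, if no stable sequence existed, we could alternately append the next string of $L$ and force a change of output, obtaining a presentation on which $M$ diverges. Moreover, a stable sequence extends to a presentation of $L$, so the output on it is correct.

For $L\in\mathcal A_M$, find for each sequence $\sigma$ over $L$ preceding $s(L)$ a sequence $\tau$ over $L$ with $M(\sigma\tau)\neq M(\sigma)$. Let $r_M(L)$ exceed the lengths of all strings occurring in $s(L)$ and in these sequences. If $L'\subseteq L$ and $L'=_{r_M(L)}L$, then $s(L)$ is stable for $L'$ and no earlier sequence is. Thus $s(L')=s(L)$, and if also $L'\in\mathcal A_M$, then $L'=L$.

Treat the machines for negative data in the same way, using sequences over $\Sigma^*-L$. To each part of the splitting attach the class $\mathcal A_M$ of its machine, or the intersection of two such classes if it has two machines. The attached classes cover $\mathcal L$. Given $L$, run their semidecision procedures in parallel on the least index of $L$. The first to succeed determines $\gamma(L)$, and the maximum of the corresponding one or two numbers $r_M(L)$ is $r(L)$. This is an $X'$-recursive coloring. $\square$

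From now on, $K_1,K_2,\dots$ denotes the list of the distinct members of $\mathcal L$, in the order of their least indices.

**DEFINITION 4.** A function $R:\mathcal L\to\mathbb N$ is *separating* if $R(K_1)\le R(K_2)\le\cdots$ and, whenever $i<j$, each of the sets $K_i-K_j$ and $K_j-K_i$ is empty or contains a string shorter than $R(K_j)$. Given $R$, write $i\to j$ if $i\ne j$ and $K_j=_{R(K_i)}K_i$.

With the oracle $\emptyset'$, any radii can be enlarged one after another to a separating function.

**LEMMA 4.** *Let $R$ be separating.*

1) *If $i\to j$, then $i<j$.*
2) *If $i<h$, $i\to j$ and $h\to j$, then $i\to h$. If in addition $K_j$ threatens $K_i$ in some color, then $K_h$ threatens $K_i$ in that color.*

**PROOF.** If $j<i$, then $K_j$ and $K_i$ differ on a string shorter than $R(K_i)$. This proves 1).

In 2) we have $K_h=_{R(K_h)}K_j=_{R(K_i)}K_i$ and $R(K_i)\le R(K_h)$, so $i\to h$. If $K_h\not\subseteq K_i$, then $K_h-K_i$ contains a string shorter than $R(K_h)$. This string lies in $K_j$, so $K_j\not\subseteq K_i$. In the same way, $K_h\not\supseteq K_i$ implies $K_j\not\supseteq K_i$. Since $K_h\ne K_i$, the assertion follows. $\square$

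## 3. Classes Inferable from Either Kind of Data

Suppose that $\mathcal L$ has splittings of types $(m,0,0)$ and $(0,n,0)$. Intersecting their parts gives a splitting of type $(0,0,mn)$. Are so many parts ever needed? The following theorem replaces the product by a sum, with no loss of effectiveness.

**THEOREM 5.** *If $\mathcal L$ has $X$-splittings of types $(m,0,0)$ and $(0,n,0)$, then it has an $X$-splitting of type $(0,0,m+n-1)$.*

**PROOF.** By Lemma 3 there are $X'$-recursive colorings $(\gamma^+,r^+)$ and $(\gamma^-,r^-)$ of the two given types. Choose an $X'$-recursive separating function $R\ge\max(r^+,r^-)$, and put

$$P(j)=\{i\mid i\to j,\text{ and }K_i\text{ and }K_j\text{ are comparable under inclusion}\}.$$

All elements of $P(j)$ are less than $j$. Let $i_1<\dots<i_s$ be those for which $K_i\supsetneq K_j$, and put $i_{s+1}=j$. By Lemma 4,

$$i_u\to i_v\quad\text{and}\quad K_{i_v}\subsetneq K_{i_u}\qquad(1\le u<v\le s+1).$$

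These $s+1$ languages therefore have distinct colors under $\gamma^+$, and $s\le m-1$. Likewise, at most $n-1$ elements $i$ of $P(j)$ satisfy $K_i\subsetneq K_j$. Hence $|P(j)|\le m+n-2$.

Now take $m+n-1$ two-sided colors. For $j=1,2,\dots$, give $K_j$ the first color not given to any $K_i$ with $i\in P(j)$. With the radii $R$ this is an $X'$-recursive coloring, and Lemma 3 applies. $\square$

The last step is the usual greedy coloring of a chordal graph. To see that the bound is sharp, we construct families whose splittings can be determined completely.

**THEOREM 6.** *Let $D\subseteq\mathbb N^2$ be nonempty and downward closed in the coordinatewise order. There is an indexed family $\mathcal C_D$ of regular languages for which the following are equivalent.*

1) *$\mathcal C_D$ has an effective splitting of type $(a,b,c)$.*
2) *$\mathcal C_D$ has a splitting of type $(a,b,c)$.*
3) *$D$ contains none of the points $(a+k,\ b+c-k)$, $0\le k\le c$.*

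**PROOF.** Let $\Sigma=\{0,1,2\}$. Consider the infinite words $\xi$ over $\Sigma$ which have exactly $i$ zeros and $j$ twos for some $(i,j)\in D$. Let $L(\xi)$ consist of the strings which are not prefixes of $\xi$ and which have the smaller symbol at the first place where they differ from $\xi$. Since $\xi$ ends in $111\cdots$, this language is regular and nonempty. It omits the empty string.

The complement of $D$ has finitely many minimal points, so $D$ is recursive. Hence the languages $L(\xi)$ form an indexed family $\mathcal C_D$. Directly from the definition,

- $L(\xi)\subsetneq L(\eta)$ if and only if $\xi$ lexicographically precedes $\eta$, and
- $L(\xi)=_{r+1}L(\eta)$ if and only if $\xi$ and $\eta$ have the same first $r$ symbols.

Clearly 1) implies 2).

Suppose that 2) holds but $(a',b')=(a+k,b+c-k)\in D$. Declaring $k$ of the two-sided colors positive and the others negative, we obtain a coloring of type $(a',b',0)$. Start with $\xi_0=111\cdots$. Given $\xi_0,\dots,\xi_t$, choose a position beyond all previously changed positions and beyond the radii of $L(\xi_0),\dots,L(\xi_t)$. Obtain $\xi_{t+1}$ from $\xi_t$ by writing there $0$ if $L(\xi_t)$ has a positive color, and $2$ otherwise.

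For $s<u\le t$, the language $L(\xi_u)$ is within the radius of $L(\xi_s)$ and threatens it in its color. So $L(\xi_0),\dots,L(\xi_t)$ have distinct colors. Consequently $\xi_{t+1}$ has at most $a'$ zeros and at most $b'$ twos, and $L(\xi_{t+1})\in\mathcal C_D$. The process thus continues forever and uses infinitely many colors, a contradiction. Hence 2) implies 3).

Finally assume 3). Arrange the colors in a row and put a pointer on the first. Read $\xi$ from the left. Advance the pointer when $0$ is read while it is on a positive or two-sided color, and when $2$ is read while it is on a negative or two-sided color. To pass the last color would require at least $a+k$ zeros and $b+c-k$ twos for some $k$ with $0\le k\le c$, which 3) excludes.

Give $L(\xi)$ the color on which the pointer ends. Give it the radius $\ell+1$, where $\ell$ is the last position of $\xi$ not holding $1$ (and $\ell=0$ if there is none). Suppose that $L(\eta)$ is within this radius and threatens $L(\xi)$ in its color. Then the first symbol of $\eta$ after position $\ell$ which is not $1$ advances the pointer. So $L(\eta)$ has a later color. We have a recursive coloring, and 1) follows from Lemma 3. $\square$

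**COROLLARY 7.** *The following statements hold for splittings, and also for effective splittings.*

1) *Positive integers $m,n,t$ are the least numbers for which some one family has splittings of types $(m,0,0)$, $(0,n,0)$ and $(0,0,t)$ if and only if*
$$\max(m,n)\le t\le m+n-1.$$
2) *Every upward closed set $U\subseteq\mathbb N^2-\{(0,0)\}$ is, for some family, the set of all $(a,b)$ such that the family has a splitting of type $(a,b,0)$.*

**PROOF.** In 1), necessity follows from Definition 2 and Theorem 5. For sufficiency, apply Theorem 6 to $D=\{(i,j)\mid i<m,\ j<n,\ i+j<t\}$. For 2), take $D=\mathbb N^2-U$. $\square$

Thus mixing the two kinds of data may help or hinder. For $D=\{(i,j)\mid ij=0\}$, one machine of each kind suffices, while no pure type does. For $D=\{0,1\}^2$, two machines for positive data suffice, and so do two for negative data, but one of each does not.

Colorings also give an extension of Theorem 2, which is the case $k=1$ of the next result.

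**THEOREM 8.** *Let $\mathcal L$ have finite thickness, and let $\mathcal L^k$ be the indexed family of unions of between $1$ and $k$ members of $\mathcal L$. Assume $\Sigma^*\notin\mathcal L^k$. Then $\mathcal L^k$ has an effective splitting of type $(0,0,k)$. If $\mathcal L$ contains infinitely many singletons, as the pattern languages do, then $\mathcal L^k$ has no splitting of type $(0,k-1,0)$.*

**PROOF.** Let $L\in\mathcal L^k$ be a union of $\ell$ members of $\mathcal L$, with $\ell$ least. We claim that, for some $r$, no union $L'\neq L$ of $\ell$ members satisfies $L'=_rL$.

Otherwise, choose for each $r$ such a union $A^r_1\cup\dots\cup A^r_\ell$. Pass to a subsequence of the values of $r$ along which, for each $u$, the languages $A^r_u$ are all equal or all distinct. In the latter case each string lies in only finitely many of them. Hence $L$ is the union of the constant components. Since $L\ne\emptyset$ and $\ell$ is least, all components are constant. Then the chosen unions along the subsequence equal $L$, a contradiction.

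Using $\emptyset'$ and the least index of $L$, search for some $\ell\le k$, a representation of $L$ as a union of $\ell$ members, and an $r$ with the property in the claim. Give $L$ the color $\ell$ and the radius $r$. No other language of that color is within the radius, so Lemma 3 gives the splitting.

For the last assertion, consider any coloring by negative colors. Choose distinct strings $w_1,\dots,w_k$ with $\{w_i\}\in\mathcal L$, taking $w_i$ longer than the radii of all $\{w_1,\dots,w_h\}$ with $h<i$. The $k$ languages $\{w_1,\dots,w_i\}$ then have distinct colors. $\square$

## 4. Conditions for the Existence of a Splitting

Which families have a splitting of a given type? A coloring is a choice made for all languages at once. We show that it is enough to make the choices along one sequence of languages at a time.

**DEFINITION 5.** The *game of type $(a,b,c)$* on $\mathcal L$ has two players. In round $t=0,1,\dots$, Selector names a language $A_t\in\mathcal L$ by its least index, and Painter answers with a color $\gamma_t$ and a radius $r_t$. The rules are as follows.

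1) For $t>0$, the language $A_t$ must threaten $A_{t-1}$ in the color $\gamma_{t-1}$, and must satisfy $A_t=_{r_s}A_s$ for all $s<t$.
2) The color $\gamma_t$ must differ from $\gamma_s$ whenever $s<t$ and $A_t$ threatens $A_s$ in the color $\gamma_s$.

A player who cannot move loses. Painter wins every infinite play.

**THEOREM 9.** *$\mathcal L$ has an $X$-splitting of type $(a,b,c)$ if and only if Painter has an $X'$-recursive winning strategy in the game of that type.*

**PROOF.** We use Lemma 3. Given a coloring, Painter answers $A$ with $\gamma(A)$ and $r(A)$. By $(*)$ this is always legal.

Conversely, let an $X'$-recursive winning strategy be given. By recursion on $j$ we define $\gamma(K_j)$, $R(K_j)$, and a finite play $\pi_j$ which follows the strategy and has $K_j$ in its last round. Put

$$P(j)=\{i<j\mid K_j=_{R(K_i)}K_i\text{ and }K_j\text{ threatens }K_i\text{ in the color }\gamma(K_i)\}.$$

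If $P(j)$ is empty, let Selector open a new play with $K_j$. Otherwise let Selector continue $\pi_h$ with $K_j$, where $h=\max P(j)$. Let $\pi_j$ be the play after the strategy has answered, and let $\gamma(K_j)$ be the color in that answer. Choose $R(K_j)$ at least as large as every radius in $\pi_j$, and large enough to keep $R$ separating. Selector's continuation is legal, because $h\in P(j)$ and $R(K_h)$ bounds all radii in $\pi_h$.

We claim that for each $i\in P(j)$ the language $K_i$ occurs in an earlier round of $\pi_j$, with the color $\gamma(K_i)$. For $i=h$ this holds by construction. For $i<h$, Lemma 4 gives $i\in P(h)$, and the claim follows by induction.

Rule 2) now gives $\gamma(K_j)\ne\gamma(K_i)$ for all $i\in P(j)$. Together with part 1) of Lemma 4, this shows that $(\gamma,R)$ is a coloring. The construction is recursive in $X'$. $\square$

For pure types a bounded number of rounds is enough. Here the meaning of "threatens" does not depend on the color. For type $(k,0,0)$ the equivalence below restates the characterization in [3]. We include a proof which also covers two-sided colors.

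**THEOREM 10.** *$\mathcal L$ has a splitting of a given pure type with $k$ colors if and only if*

$$\forall A_0\,\exists r_0\cdots\forall A_{k-1}\,\exists r_{k-1}\,\forall A_k\quad\neg\bigwedge_{s<t\le k}\bigl(A_t=_{r_s}A_s\text{ and }A_t\text{ threatens }A_s\bigr),$$

*where the $A_t$ range over $\mathcal L$. In that case it has an $X$-splitting of this type with $X$ arithmetical.*

**PROOF.** Given a coloring, take $r_s=r(A_s)$. The conjunction would then force $k+1$ distinct colors.

Conversely, assume the formula. For $s<k$, let $\rho(A_0,\dots,A_s)$ be the least $r_s$ which keeps the rest of the formula true, the earlier radii having been chosen by the same rule. This function is total and arithmetical. Choose an arithmetical separating $R$ such that $R(K_j)\ge\rho(A_0,\dots,A_{s-1},K_j)$ for all $s<k$ and all $A_0,\dots,A_{s-1}$ among $K_1,\dots,K_{j-1}$.

Let $P(j)$ be the set of $i$ such that $i\to j$ and $K_j$ threatens $K_i$. List the languages $K_i$, $i\in P(j)$, in order, followed by $K_j$. By Lemma 4, each term of this list threatens every earlier term $A$ and is $=_{R(A)}A$. If the list had more than $k$ terms, its first $k+1$ terms would contradict the choice of $\rho$. So $|P(j)|<k$. Coloring greedily as in Theorem 5, we obtain an arithmetical coloring, and Lemma 3 applies. $\square$

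## 5. Splittings of Mixed Type

Is there a condition like that of Theorem 10 for mixed types? In the game, a color forbidden in one round may become available again later, so plays need not end. The following theorem shows that this difficulty cannot be removed. Families are given by programs deciding $x\in L_i$.

**THEOREM 11.** *Let $|\Sigma|\ge2$, and let $(a,b,c)$ be any mixed type.*

1) *The problem whether an indexed family has a splitting of type $(a,b,c)$, with arbitrary learners allowed, is $\Sigma^1_1$-complete. Hardness holds already for families of regular languages.*
2) *Some indexed family of regular languages has a splitting of type $(a,b,c)$, but no $X$-splitting of this type with $X$ hyperarithmetical.*

*For type $(1,1,0)$, the families in both statements can be taken to have effective splittings of types $(2,0,0)$ and $(0,2,0)$.*

We use two classical results of Kleene (see [10, Chapter 16]). A *tree* is a nonempty set of finite sequences of natural numbers which is closed under prefixes. First, for every $\Sigma^1_1$ set $S\subseteq\mathbb N$ there is a uniformly recursive sequence of trees $T_e$ such that $e\in S$ if and only if $T_e$ has an infinite path. Second, some recursive tree has an infinite path but no hyperarithmetical one.

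Our constructions use larger alphabets. Coding their symbols by blocks of equal length over $\Sigma$ preserves regularity and inclusions, and only rescales radii. So this is no loss.

**LEMMA 12.** *From a recursive tree $T$ one can effectively construct an indexed family $\mathcal H$ of regular languages such that*

1) *$\mathcal H$ has effective splittings of types $(2,0,0)$ and $(0,2,0)$,*
2) *if $T$ has an infinite path, then $\mathcal H$ has splittings of types $(1,0,1)$ and $(0,1,1)$, and*
3) *if $\mathcal H$ has an $X$-splitting of type $(1,1,0)$, then $T$ has an infinite path recursive in $X''$.*

**PROOF.** The alphabet is $\{\mathsf d,\mathsf u,0,1,\#\}$. A *node* is the empty string, called the *root*, or a string

$$v=e\,0^{n_1}1\,0^{n_2}1\cdots0^{n_k}1\qquad(e\in\{\mathsf d,\mathsf u\},\ k\ge1).$$

We call $n_1,\dots,n_k$ the *entries* of $v$. The *parent* of $v$ is the root if $k=1$, and is obtained by deleting the final $0^{n_k}1$ otherwise.

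The node $v$ is *low* if $e=\mathsf d$ and $k$ is odd, or if $e=\mathsf u$ and $k$ is even. Otherwise it is *high*. Thus low and high nodes alternate along each branch. The node $v$ is *alive* if $T$ contains a sequence $(t_1,\dots,t_k)$ with $t_i\le n_i$ for all $i$, and *dead* otherwise. This property is decidable. None of these four terms applies to the root.

For $v$ other than the root, let $B_v=v\#^*$. These sets are pairwise disjoint. Let $H$ be the union of the $B_v$ over all low $v$. With $\triangle$ denoting symmetric difference, define

$$H_{\rm root}=H,\qquad H_w=H_v\,\triangle\,B_w\quad(w\text{ a child of }v),$$

$$H_{w,m}=H_w\,\triangle\,\{w\#^m\}\quad(w\text{ dead},\ m\ge1).$$

The family $\mathcal H$ consists of all $H_v$ and all $H_{w,m}$. These languages are regular and nonempty, and they omit the empty string. We need two facts about them.

(A) *Let $w$ be a child of $v$ with last entry $n$. Then $H_w$ and each $H_{w,m}$ are $=_nH_v$, and they differ from $H_v$ on the string $w$. Also $H_{w,m}=_mH_w$. If $w$ is low, then $H_w\subsetneq H_v$; if $w$ is high, then $H_w\supsetneq H_v$. Each $H_{w,m}$ lies strictly between $H_w$ and $H_v$.*

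This is immediate from the definitions. Call the languages $H_{v,m}$, together with the $H_w$ and $H_{w,m}$ for children $w$ of $v$, the *neighbors* of $H_v$. By (A), the neighbors of $H_v$ are proper subsets of it when $v$ is high, and proper supersets when $v$ is low. Put

$$r_0(H_v)=|v|+1,\qquad r_0(H_{v,m})=|v|+m+1.$$

(B) *Any other member of $\mathcal H$ which is within the radius $r_0$ of $H_v$ and is comparable with $H_v$ is a neighbor of $H_v$. No other member is within the radius $r_0$ of $H_{v,m}$.*

Indeed, when $v$ is not the root, the members which differ from $H$ on the string $v$ are exactly the $H_w$ and $H_{w,m}$ with $w$ equal to or descended from $v$. Only these can lie within the radius $r_0$ of $H_v$ or of $H_{v,m}$. When $v$ is the root, every member has this form.

If $w$ is at least two generations below $v$, then $H_w$ and $H_{w,m}$ differ from $H_v$ on the child and on the grandchild of $v$ which lead to $w$. One of these two strings has been removed and the other added. So $H_w$ and $H_{w,m}$ are incomparable with $H_v$. Finally, among the members which differ from $H$ on $v$, only $H_{v,m}$ agrees with $H$ on $v\#^m$. This proves (B).

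Facts (A) and (B) are unchanged if we exchange $\mathsf d$ with $\mathsf u$ and low with high, and reverse all inclusions. Hence in each of 1) and 2) it suffices to treat the first type.

For 1), use the radii $r_0$. Give one positive color to $H$ and to the $H_v$ with $v$ high, and give a second positive color to all other members. A neighbor which is a proper subset of a language of the first color has the second color. For low $v$, no neighbor of $H_v$ is a subset of it. By (B) this is a recursive coloring, and Lemma 3 applies.

For 2), let $(f_1,f_2,\dots)$ be an infinite path of $T$. Call a node *forced* if it is the root, or if it begins with $\mathsf d$ and its entries satisfy $n_i\ge f_i$ for all $i$. No forced node is dead, and every child of an unforced node is unforced. Give $H_v$ the two-sided color if $v$ is forced and low, or unforced and high. Give all other members of $\mathcal H$ the positive color.

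A forced node $v$ has only finitely many unforced children beginning with $\mathsf d$. Enlarge $r_0(H_v)$ beyond their lengths. By (A), for these children $w$, neither $H_w$ nor any $H_{w,m}$ is then within the radius of $H_v$. Keep the other radii $r_0$. By (B), the following cases verify $(*)$.

- The language $H$ is positive. Its proper subsets within its radius are languages $H_w$ with $w$ forced and low. These are two-sided.
- If $v$ is forced and is not the root, the neighbors within the radius of $H_v$ are languages $H_w$ with $w$ a forced child of $v$. Their color differs from that of $H_v$.
- If $v$ is unforced and high, then $H_v$ is two-sided and all its neighbors are positive.
- If $v$ is unforced and low, then $H_v$ is positive and no neighbor threatens it.

For 3), take an $X'$-recursive coloring with one positive and one negative color. Let $v_0$ be the root, and let $v_{k+1}$ be the child of $v_k$ with last entry

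$$n_{k+1}=r(H_{v_k}).$$

Here $v_1$ is to begin with $\mathsf d$ if $H$ is positive, and with $\mathsf u$ otherwise. By (A), $H_{v_{k+1}}$ is within the radius of $H_{v_k}$.

We show by induction that $H_{v_{k+1}}$ threatens $H_{v_k}$ in the color of $H_{v_k}$. For $k=0$ this follows from the choice of $v_1$. If it holds for $k$, then $H_{v_{k+1}}$ has the opposite color by $(*)$. The direction of inclusion is also reversed at the next step, so the assertion holds for $k+1$.

Suppose that some $v_{k+1}$ is dead, and take $m>r(H_{v_{k+1}})$. By (A), the language $H_{v_{k+1},m}$ lies strictly between $H_{v_k}$ and $H_{v_{k+1}}$ and is within the radius of each. The larger of these two languages is positive and the smaller is negative. Hence $H_{v_{k+1},m}$ can have neither color, a contradiction.

Thus $v_1,v_2,\dots$ are all alive. The tree of all $(t_1,\dots,t_k)\in T$ with $t_i\le n_i$ for every $i$ is therefore infinite. It is $X'$-recursive, and its branching is bounded by the $X'$-recursive sequence $(n_i)$. By König's lemma it has an infinite path, and its leftmost infinite path is recursive in $X''$. $\square$

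The next lemma adds one color at a time.

**LEMMA 13.** *Let the type $\theta'$ be obtained from a type $\theta=(a,b,c)$ by adding $1$ to one coordinate. Any indexed family $\mathcal L$ can be effectively transformed into an indexed family $\mathcal L'$ such that, for every $X$, $\mathcal L'$ has an $X$-splitting of type $\theta'$ if and only if $\mathcal L$ has an $X$-splitting of type $\theta$. If all members of $\mathcal L$ are regular, so are those of $\mathcal L'$.*

**PROOF.** Let $\mathcal D$ and $\mathcal U$ be indexed families over a common alphabet $\Gamma$, and let $z,p,q$ be new symbols. Put $Z=z^*p\,\Gamma^*$. The family $J(\mathcal D,\mathcal U)$ consists of $Z$ and, for each $n\in\mathbb N$,

- the $n$-th *lower copy*, formed by the languages $(Z-z^np\,\Gamma^*)\cup z^npL$ with $L\in\mathcal D$, and
- the $n$-th *upper copy*, formed by the languages $Z\cup z^nqL$ with $L\in\mathcal U$.

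Lower copies consist of proper subsets of $Z$, and upper copies of proper supersets. All members of the $n$-th copies are $=_nZ$. Inside a copy, inclusions are the same as in the original family, and $=_{n+1+r}$ corresponds to $=_r$. So a coloring of $J(\mathcal D,\mathcal U)$, restricted to one copy, yields a coloring of the original family.

Each member of a copy is distinguished from all members outside that copy by one string, which can be found effectively. In a lower copy take $z^npw$ with $w\notin L$, and in an upper copy take $z^nqw$ with $w\in L$. Hence colorings of $\mathcal D$ and $\mathcal U$ can be transferred to all the copies, with radii enlarged so that $(*)$ holds at every language other than $Z$. Both restriction and transfer preserve $X'$-recursiveness.

Let $N=a+b+c$, and let $\mathcal E=\mathcal C_D$ for $D=\{(i,j)\mid i+j\le N\}$. By Theorem 6, $\mathcal E$ has an effective splitting of every type with $N+1$ colors, and no splitting with $N$ colors.

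Suppose that the added color is positive, and put $\mathcal L'=J(\mathcal L,\mathcal E)$. Given a coloring of $\mathcal L$ of type $\theta$, use it on the lower copies, color the upper copies with all $N+1$ colors, and give $Z$ the added color. This is a coloring of type $\theta'$.

Conversely, let a coloring of $\mathcal L'$ of type $\theta'$ be given, and take $n\ge r(Z)$. If the color of $Z$ were negative or two-sided, the $n$-th upper copy would avoid it, and $\mathcal E$ would be colored with $N$ colors. So the color of $Z$ is positive. The $n$-th lower copy avoids it, which gives a coloring of $\mathcal L$ of type $\theta$.

If the added color is negative, put $\mathcal L'=J(\mathcal E,\mathcal L)$ and argue symmetrically.

If the added color is two-sided, put $\mathcal L'=J(\mathcal L,\mathcal L)$. A coloring of $\mathcal L$ of type $\theta$ on all the copies, with the added color on $Z$, gives a coloring of type $\theta'$. Conversely, in a coloring of type $\theta'$ some copy avoids the color of $Z$. So $\mathcal L$ has a coloring of type $(a,b,c)$, $(a-1,b,c+1)$ or $(a,b-1,c+1)$. A two-sided color may serve as a positive or a negative one, so in each case we obtain type $\theta$.

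Lemma 3 completes the proof. $\square$

**PROOF OF THEOREM 11.** By Lemma 3, a splitting exists if and only if there are functions $\gamma$ and $r$ satisfying an arithmetical condition. That a program defines a family of the kind considered is also arithmetical. So the problem is $\Sigma^1_1$.

First let the type be $(1,1,0)$, $(1,0,1)$ or $(0,1,1)$. An $X$-splitting of any of these types is also one of type $(1,1,0)$. By Lemma 12, therefore, $\mathcal H$ has a splitting of the given type if and only if $T$ has an infinite path. Moreover, an $X$-splitting yields a path recursive in $X''$.

Every mixed type is obtained from one of these three by adding colors. Repeated use of Lemma 13 thus gives, for every mixed type and effectively in $T$, a family of regular languages with the same two properties.

Kleene's first result now gives 1). His second gives 2), since $X''$ is hyperarithmetical whenever $X$ is. The final assertion is part 1) of Lemma 12. $\square$

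Theorems 10 and 11 together classify the types. For a pure type, the existence of a splitting is an arithmetical property of the family, and an arithmetical oracle always suffices. For a mixed type, the property is not even $\Pi^1_1$, and hyperarithmetical oracles do not always suffice. This concerns arbitrary learners: by Lemma 3, the existence of an *effective* splitting is arithmetical for every type.

Corollary 7 determines the possible least sizes of the three pure splittings when these exist, and the possible sets of types $(a,b,0)$. We have not determined which sets of triples $(a,b,c)$ occur as the set of all types of splittings of one family.

### References

[1] ANGLUIN, D.: *Inductive Inference of Formal Languages from Positive Data*. Inform. Contr., **45** (1980), 117-135.

[2] BLUM, L. and BLUM, M.: *Toward a Mathematical Theory of Inductive Inference*. Inform. Contr., **28** (1975), 125-155.

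[3] CHARIKAR, M., PABBARAJU, C. and TEWARI, A.: *A Characterization of List Language Identification in the Limit*. arXiv:2511.04103, (2025).

[4] DE BRECHT, M.: *Topological and Algebraic Aspects of Algorithmic Learning Theory*. Ph.D. Thesis, Kyoto University, (2010).

[5] FULK, M.A.: *Prudence and Other Conditions on Formal Language Learning*. Inform. Comput., **85** (1990), 1-11.

[6] GOLD, E.M.: *Language Identification in the Limit*. Inform. Contr., **10** (1967), 447-474.

[7] JAIN, S. and SHARMA, A.: *Computational Limits on Team Identification of Languages*. Inform. Comput., **130** (1996), 19-60.

[8] JAIN, S. and STEPHAN, F.: *Learning by Switching Type of Information*. Proceedings, Algorithmic Learning Theory, Lecture Notes in Artificial Intelligence, **2225** (2001).

[9] LUO, W. and SCHULTE, O.: *Mind Change Efficient Learning*. Inform. Comput., **204** (2006), 989-1011.

[10] ROGERS, H., Jr.: *Theory of Recursive Functions and Effective Computability*. McGraw-Hill, (1967).

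[11] SHINOHARA, T.: *Inductive Inference from Negative Data*. Bull. Inform. Cybernet., **21** (1985), 67-70.

[12] SMITH, C.H.: *The Power of Pluralism for Automatic Program Synthesis*. J. ACM, **29** (1982), 1144-1165.

[13] TABE, T. and ZEUGMANN, T.: *Two Variations of Inductive Inference of Languages from Positive Data*. RIMS Kôkyûroku, **906** (1995).
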